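# Parallel On-line Extraction of Skewed Sources is Polynomially Faster than Hebbian Deflation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hebbian independent component analysis needs about $N^2$ examples to find one skewed source in $N$ dimensions. We show that many sources can be found together in polynomially less time than this. The data are sphered mixtures of independent sources with sub-exponential tails, and each skewness is either zero or bounded away from zero. We construct a one-pass rule with $O(K)$ coupled quadratic Hebbian units that extracts $K$ skewed sources, or all of them if there are fewer. Up to logarithmic factors it uses $N^2/K^{1/3}$ examples. Thus $N$ identically distributed skewed sources are all separated after about $N^{5/3}$ examples, with storage and work per example proportional to the size of the de-mixing matrix. For $K=N$ an equivariant version needs no prior sphering. In contrast, the normalised one-unit Hebbian rule, with a random start and learning rates at most $N^{-2/3}$, needs at least of order $N^2/\log N$ examples per source. We do not prove that the exponent $1/3$ is optimal.

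## 1 Introduction

An on-line learner looks at each example once and keeps little besides its weights. In high-dimensional independent component analysis (ICA) this economy has a price. A random projection of the data is almost Gaussian, so a long search comes before any source is found. Rattray (2002) studied this search for the Hebbian rule of Hyvärinen and Oja (1998). In dimension $N$ it lasts about $N^2$ examples for a skewed source and $N^3$ for a symmetric one.

Basalyga and Rattray (2003) extended the analysis to a fixed number $K$ of projections. For skewed sources they found that the projections interact, and that the barrier around the initial state falls as $K$ grows. They suggested that parallel extraction of such sources might be more efficient than deflation, in which sources are removed one by one (Delfosse and Loubaton, 1995). Their time-scale nevertheless remained $N^2$. This leaves open whether interacting projections can change the time-scale itself.

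There are now rigorous theories of the search phase (Ben Arous et al., 2021, 2024) and of on-line ICA (Wang and Lu, 2017; Li and Jordan, 2021; Genc et al., 2026). For a *single* hidden direction the search can be shortened by unfolding the cumulant tensor, taking its trace, or smoothing the contrast (Montanari and Richard, 2014; Hopkins et al., 2016; Anandkumar et al., 2017; Damian et al., 2023; Ricci et al., 2025). The role of memory in that problem is studied by Dudeja and Hsu (2024) and, for even order, by Ding et al. (2026).

These devices do not distinguish between $N$ sources of equal skewness. The trace of the third cumulant is then equally close to every source, and all singular values of the unfolding coincide. The streaming tensor power method does distinguish them, but it requires the tensor error to have spectral norm about $N^{-1/2}$ (Wang and Anandkumar, 2016), which again means $N^2$ examples. Methods based on larger tensor contractions (Hopkins et al., 2016; Moitra and Wein, 2019) use the whole tensor. To our knowledge, no polynomial-time one-pass method with $O(N^2)$ storage was known to find even one of these sources with an exponent below two.

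We show that $O(K)$ coupled units extract $K$ sources in about $N^2/K^{1/3}$ examples, whereas Hebbian deflation needs about $KN^2$. The coupling is new and differs from the orthogonalisation studied by Basalyga and Rattray. It rests on two observations.

First, the third cumulant multiplies vectors coordinate by coordinate in the unknown source basis. If this product is routed through many auxiliary units, their signals add coherently while their fluctuations do not.

Second, a vector that represents a group of sources can be made to split into two. Each half needs only half as many auxiliary units. A fixed population can therefore carry out a whole tree of symmetry breaking events, one level at a time.

Several ingredients are classical. The algebra of an orthogonally decomposable tensor is described by Boralevi et al. (2017). Random splitting of a commutative algebra is the idea behind the factorisation method of Cantor and Zassenhaus (1981). The map $3t^2-2t^3$ is the purification map of McWeeny (1960), and random probes for traces go back to Hutchinson (1989).

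Section 2 specifies the data, and Section 3 gives the rule and the main theorem. Sections 4–6 contain its proof. Section 7 treats deflation, Section 8 removes the sphering assumption, and Section 9 concludes.

## 2 Data Model

Examples are independent copies of
$$x=As,$$
where $A$ is an unknown orthogonal $N\times N$ matrix with columns $a_i$. The sources $s_i$ are independent, with zero mean, unit variance and skewness $\kappa_i=\mathrm E s_i^3$. For a known constant $B\ge1$ we assume
$$\|s_i\|_p\le Bp\quad(p\ge2),\qquad B^{-1}\le|\kappa_i|\le B\quad(i\le M),\qquad \kappa_i=0\quad(i>M).\tag{1}$$
The number $M\in\{1,\dots,N\}$ of skewed sources is unknown. The other sources may be Gaussian.

Here $\|\cdot\|_p$ is the $L^p$ norm of a random variable. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor, and $e_i$ for the coordinate vectors. Put $L=\log_2N$. Constants $c,C$ and asymptotic notation depend only on $B$ unless stated otherwise, and $N$ is sufficiently large.

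Each example defines a symmetric third-order tensor $H$. We use only its contractions with two vectors,
$$H(u,v)=(u\cdot x)(v\cdot x)\,x-(u\cdot v)\,x-(u\cdot x)\,v-(v\cdot x)\,u .$$
This is a Hebbian increment with a quadratic non-linearity, together with centring terms. It costs $O(N)$ operations.

**Lemma 1.** *There is a constant $\sigma\ge1$ such that, for every tensor $F$ and every $p\ge2$,*
$$\mathrm EH=\mathcal T:=\sum_i\kappa_i\,a_i^{\otimes3},\qquad \|\langle H-\mathcal T,F\rangle\|_p\le\sigma p^5|F|.\tag{2}$$

*Proof.* Martingale differences $D_j$ satisfy (Rio, 2009)
$$\Big\|\sum_jD_j\Big\|_p^2\le(p-1)\sum_j\|D_j\|_p^2,\qquad p\ge2.\tag{3}$$
We may take $F$ symmetric and work in the source basis. Then
$$\langle H,F\rangle=6\sum_{i<j<l}F_{ijl}s_is_js_l+3\sum_{i\ne j}F_{iij}(s_i^2-1)s_j+\sum_iF_{iii}(s_i^3-3s_i),$$
which gives the mean.

Centre the last sum, and divide the middle sum into the cases $i<j$ and $i>j$. Each resulting sum runs over increasing indices, and each term is a product of at most three independent centred factors. Group terms by their largest index and apply (3) repeatedly. This bounds each sum by $Cp^{3/2}|F|$ times the product of the $L^p$ norms of the factors. By (1) that product is $O(p^3)$. ∎

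## 3 Parallel Hebbian Learning Rule

Fix an integer $1\le K\le N$ and set
$$\tau=\frac{K^{1/6}}{NL^6},\qquad n=\big\lceil4\sigma^2(7L)^{11}\tau^{-2}\big\rceil .$$
The stream is read in consecutive batches of $n$ examples. The average of $H$ over a batch is written $\hat H$. A vector $\hat H(u,v)$ is accumulated as the examples arrive, and no example is stored.

Learning proceeds through levels $\ell=0,\dots,D-1$, where $D=\lceil4L\rceil$. Each level has a parameter
$$\mu=\mu_\ell=\min\{1,\;12\cdot2^{-\ell}+10L/N\}.$$
The quantity $\mu N$ will bound the number of sources in a group.

### 3.1 Products

Every level has a noisy product $u\star v$, computed from fresh batches. If $\mu\le L^6K^{-1/3}$, the level is *direct* and
$$u\star v=\hat H(u,v).$$
Otherwise the level is *coupled*. We draw $k=\lceil K\mu\rceil$ fresh probes $g_l\sim\mathcal N(0,I)$ and use three successive batches to compute
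$$z_l=\hat H_1(u,g_l),\qquad z_l'=\hat H_2(v,z_l),\qquad u\star v=\frac1k\sum_{l=1}^k\hat H_3(z_l',g_l).\tag{4}$$

### 3.2 Splitting

The operation $\mathrm{Relax}(u)$ repeats the following update $\lceil10L\rceil$ times:
$$w\leftarrow u\star u,\qquad u\leftarrow3w-2\,w\star u .$$
The operation $\mathrm{Split}(u)$ has three steps.

1. Put $\tilde u=u/(2B^4)$ and $h=0$. Repeat $h\leftarrow h+\tilde u-h\star\tilde u$ for $\lceil9B^8\rceil$ steps. Then set $h\leftarrow\mathrm{Relax}(h)$.
2. Put $v=h/2$. Repeat $v\leftarrow\mathrm{Relax}(v+\sqrt\mu\,L^{-1}\zeta)$ for $\lceil5L\rceil$ steps, each with a fresh *kick* $\zeta\sim\mathcal N(0,I)$.
3. Return $\mathrm{Relax}(v)$ and $\mathrm{Relax}(h-v)$, discarding any vector shorter than $1/(2B^3)$.

The rule starts from the single vector $\sum_j\hat H(e_j,e_j)$, which is the batch average of $(|x|^2-N-2)x$. At each level it splits all current vectors simultaneously, with shared batches, probes and kicks. If more than $K$ vectors result, it keeps the first $K$. After the last level it outputs $u\star u$, normalised, for each remaining vector $u$.

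**Theorem 1.** *Assume (1) and that $A$ is orthogonal. With probability at least $1-1/N$, the rule outputs $\min(K,M)$ unit vectors, each within $K^{1/6}N^{-1/2}$ of $\pm a_j$ for a different $j\le M$. It uses*
$$O\big(N^2K^{-1/3}L^{26}\big)$$
*examples, stores $O(K)$ vectors, and performs $O(NK)$ arithmetic operations per example.*

*The same recovery guarantee holds for any independent, identically distributed stream of symmetric tensors satisfying (2), with orthonormal $a_i$ and with $\kappa_i$ as in (1). In that case $\sigma\ge1$ may depend on $N$, and the number of examples is multiplied by $\sigma^2$.*

The rule commutes with rotations in distribution. In Sections 4–6 we therefore work in the source basis, so that $a_i=e_i$.

## 4 Fluctuations for Large Data Dimension

Apply (3) to a batch average, and then Markov's inequality with $p=7L$. For any tensor $F$ determined before the batch, this gives
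$$|\langle\hat H-\mathcal T,F\rangle|\le\tau|F|\tag{5}$$
with conditional probability at least $1-N^{-7}$.

At a coupled level put $\Gamma=k^{-1}\sum_lg_lg_l^{\mathrm T}$. Since $L^6\le k\le N$, Bernstein's inequality gives, with probability at least $1-N^{-4}$,
$$\max_{i,j}|\Gamma_{ij}-\delta_{ij}|\le\gamma:=C\sqrt{L/k},\qquad\text{where }\gamma\sqrt N\ge1.\tag{6}$$

The rule uses $O(L^3)$ batches, and below we apply (5) to $O(KN^2)$ tensors per batch. Each of these is a function of the past, whether or not the earlier estimates succeeded. Outside an event of probability $O(N^{-3})$, therefore, all these instances of (5) and (6) hold and every kick satisfies $\max_i|\zeta_i|\le C\sqrt L$. We assume this from now on.

Put $\theta_i=\kappa_i$ at a direct level and $\theta_i=\kappa_i^3$ at a coupled level.

**Lemma 2.** *If $\max_i|v_i|\le2B^3$ and $|v|\le2B^3\sqrt{\mu N}$, then for every $i$,*
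$$|(u\star v)_i-\theta_iu_iv_i|\le CL^{-3}\left(\frac{|u|}{\sqrt N}+\sqrt\mu\,|u_i|\right).\tag{7}$$

*Proof.* Write
$$q=K^{1/6},\qquad\lambda=\tau N=qL^{-6},\qquad b=\tau|v|\le C\lambda\sqrt{\mu/N}.$$
At a direct level, (5) bounds the error by $b|u|$. Since $\lambda\sqrt\mu\le L^{-3}$ there, (7) follows.

At a coupled level we have $q\sqrt\mu\ge L^3$ and $\gamma\le C\sqrt L/(q^3\sqrt\mu)$. Consequently
$$\lambda q^2\sqrt\mu\,\gamma\le CL^{-11/2},\qquad \gamma+b\le CL^{-11/2}\sqrt\mu .\tag{8}$$
Define the matrices
$$X=\frac1k\sum_lz_lg_l^{\mathrm T},\qquad Y=\frac1k\sum_lz_l'g_l^{\mathrm T}.$$
They appear only in the analysis. By linearity their columns are $X_j=\hat H_1(u,\Gamma_j)$ and $Y_j=\hat H_2(v,X_j)$, and $(u\star v)_i=\langle\hat H_3,Y\otimes e_i\rangle$. By (6), $|\Gamma_j|\le2\gamma\sqrt N$. Applying (5) to the three batches in turn gives
$$|X_{ij}-\kappa_iu_i\Gamma_{ij}|\le2\lambda\gamma|u|/\sqrt N,\tag{9}$$
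$$|Y_{ij}-\kappa_iv_iX_{ij}|\le b|X_j|,\tag{10}$$
$$|(u\star v)_i-\kappa_iY_{ii}|\le\tau|Y|.\tag{11}$$

From (6), (9) and (10),
$$|X_j|\le C(|u_j|+q\gamma|u|),\qquad |Y_j|\le(C+b\sqrt N)|X_j|\le Cq\sqrt\mu\,|X_j|.\tag{12}$$
Summing squares over $j$ gives $|Y|\le Cq^2\sqrt\mu\,\gamma\sqrt N\,|u|$. By (8), the error in (11) is at most $CL^{-11/2}|u|/\sqrt N$.

The diagonal cases of (6), (9) and (10), together with (12), give
$$|Y_{ii}-\kappa_i^2u_iv_i|\le C(\gamma+b)|u_i|+C\lambda\gamma(1+q\sqrt\mu)\frac{|u|}{\sqrt N}.$$
Both terms are controlled by (8). ∎

The exponent in Theorem 1 comes from this calculation. For vectors spread over all sources, one batch has a noise-to-signal ratio of about $N/\sqrt n$. Three batches cube this ratio, and $K$ probes divide the result by $\sqrt K$. The product is accurate once $n^3K$ exceeds $N^6$.

## 5 Symmetry Breaking near an Unstable Fixed Point

Fix a level and put $\beta=L^{-5/2}\sqrt\mu$. A *group* is a set $I\subseteq\{1,\dots,M\}$ with at most $\mu N$ elements. A vector $u$ *marks* $I$ if
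$$|u_i-1/\theta_i|\le\beta\quad(i\in I),\qquad|u_i|\le\beta\quad(i\notin I).$$

**Lemma 3.** *Let $I$ be a group. Suppose that $|u_i|\le\sqrt\mu\,L^{-1/4}$ outside $I$ and $\theta_iu_i\in[-0.1,1.1]$ on $I$. Then $u'=\mathrm{Relax}(u)$ has the following properties.*

1. *Outside $I$ we have $|u'_i|\le\beta$. On $I$ we have $\theta_iu_i'\in[-\beta,1+\beta]$.*
2. *Let $i\in I$. If $\theta_iu_i\ge\frac12+\beta$, then $|u_i'-1/\theta_i|\le\beta$. If $\theta_iu_i\le\frac12-\beta$, then $|u_i'|\le\beta$.*
3. *If $I$ is empty, then $|u'|\le1/N$.*

*Proof.* Under the hypotheses, $u$ is an admissible second factor in Lemma 2. Two applications of (7) show that one update has the form
$$u_i\leftarrow3\theta_iu_i^2-2\theta_i^2u_i^3+o(\beta),$$
uniformly in $i$. Outside $I$, the new magnitude is at most $|u_i|/2+o(\beta)$.

On $I$, put $d=\theta_iu_i-\frac12$. The update becomes
$$d\leftarrow\tfrac32d-2d^3+o(\beta).$$
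For $|d|\le0.6$ the polynomial has magnitude at most $\frac12$. Hence the hypotheses persist, and the first claim follows.

If $\beta\le|d|\le0.4$, the sign of $d$ is preserved and $|d|$ grows by a factor of at least $1.1$. Since $\beta\ge1/N$, this stage lasts at most $8L$ updates. If $0.4\le|d|\le0.6$, the distance to the nearer of $\pm\frac12$ shrinks by a factor of at least three, up to an error $o(\beta)$. The remaining updates therefore give the second claim.

If $I$ is empty, then $\max_i|u_i|=o(1)$. Summing (7) in squares gives $|w|=o(|u|)$ and $|w\star u|=o(|w|)$. Every update at least halves $|u|$, which proves the third claim. ∎

Step 2 of Split places every source of a group at the unstable point $d=0$. The kicks then send the sources to one side or the other. Call a kick *indecisive* for coordinate $i\le M$ of $v$ if it leaves $|\theta_iv_i-\frac12|<\beta$. Whatever the past, this has probability at most
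$$C\beta L/\sqrt\mu=CL^{-3/2}\le\tfrac12.$$
All $\lceil5L\rceil$ kicks are thus indecisive with probability at most $N^{-5}$. We exclude this event for every coordinate, vector and level, at a total cost of $O(LN^{-3})$.

**Lemma 4.** *Let $I$ be a group. Suppose that $|u_i|\le2\beta$ outside $I$ and $\theta_iu_i\in[\frac23B^{-4},2B^4]$ on $I$. Then there is a partition $I=I_+\cup I_-$ such that $\mathrm{Split}(u)$ returns exactly one vector marking each non-empty part. If $\zeta$ is the first kick and $i\in I$, then*
$$\pm\,\mathrm{sign}(\kappa_i)\,\zeta_i\ge CL^{-3/2}\quad\Longrightarrow\quad i\in I_\pm.\tag{13}$$

*Proof.* On $I$ we have $\theta_i\tilde u_i\in[1/(3B^8),1]$. By Lemma 2, each update in step 1 multiplies $1-\theta_ih_i$ by $1-\theta_i\tilde u_i$, up to an error $o(\beta)$. After these updates $|1-\theta_ih_i|\le e^{-3}+o(1)$ on $I$, and $h_i=O(\beta)$ outside $I$. By Lemma 3, the relaxed vector $h$ marks $I$.

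A kick changes each coordinate by $O(\sqrt\mu\,L^{-1/2})$, so Lemma 3 applies throughout step 2. Once a kick is decisive for $i$, relaxation brings $v_i$ within $\beta$ of $0$ or of $1/\theta_i$. Later kicks are too small to change this choice. So $v$ finally marks a subset $I_+$ of $I$. Immediately after the first kick,
$$\theta_iv_i=\tfrac12+\theta_i\sqrt\mu\,L^{-1}\zeta_i+O(\beta),$$
which proves (13) with $I_-=I\setminus I_+$.

The coordinates of $h-v$ are within $2\beta$ of $1/\theta_i$ on $I_-$, and within $2\beta$ of zero elsewhere. Apply Lemma 3 to $v$ with the group $I_+$ and to $h-v$ with the group $I_-$. An empty part gives a vector of length at most $1/N$. A non-empty part gives a marking vector of length at least $B^{-3}-\beta$. ∎

## 6 Transient Dynamics

We now follow the whole tree of splittings.

*Proof of Theorem 1.*

**Sizes of the groups.** A vector entering level $\ell$ has an address in $\{+,-\}^\ell$, which records the branches leading to it. Call a source *compatible* with an address if at no earlier level does condition (13) force the opposite sign. Compatibility depends only on that source's coordinates of the first kicks, so it is independent between sources. For $\ell\le D$ its probability is at most
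$$\big(\tfrac12+CL^{-3/2}\big)^\ell\le2\cdot2^{-\ell}.$$

A sum $Z$ of independent indicators satisfies $\Pr(Z\ge R)\le2^{-R}$ whenever $R\ge6\,\mathrm EZ$. Take $R=12N2^{-\ell}+10L$, and sum over the at most $4N^4$ addresses. With probability $1-O(N^{-6})$, no address of length $\ell$ has more than $\mu_\ell N$ compatible sources.

Two sources are compatible with a common address of length $D$ with probability at most $(\frac12+CL^{-3/2})^D\le2N^{-4}$. With probability at least $1-N^{-2}$, no pair has this property.

**Induction over levels.** By (5), the initial vector has coordinates $\kappa_i+O(\tau\sqrt N)$. Since $\theta_i\kappa_i$ is $\kappa_i^2$ or $\kappa_i^4$, it satisfies the hypotheses of Lemma 4 with $I=\{1,\dots,M\}$.

Suppose that a vector produced at one level marks a set $I$. By (13), every member of $I$ is compatible with its address. So $I$ is small enough to be a group at the next level. Between levels $\beta$ falls by a factor of at most $\sqrt2$. The ratio of the new $\theta_i$ to the old one is $1$ or $\kappa_i^{-2}$. Lemma 4 therefore applies again.

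Thus the current vectors always mark disjoint non-empty groups. If the limit of $K$ vectors is never enforced, these groups cover all $M$ skewed sources. If it is enforced, there are $K$ groups from then on. After the last level all groups are singletons, and there are $\min(K,M)$ of them.

**Accuracy.** The last level is direct and has $\beta^2=O(L^{-4}/N)$. If $u$ marks $\{j\}$, then $|u|=O(1)$. By (5),
$$(u\star u)_j=1/\kappa_j+o(1),\qquad (u\star u)_i=O(\beta^2+\tau)\quad(i\ne j).$$
The normalised vector is within $O(L^{-4}K^{1/6}N^{-1/2})$ of $\pm e_j$. The excluded events have total probability $O(N^{-2})$.

**Resources.** There are $O(L)$ levels with $O(L^2)$ batches each, and $n=O(\sigma^2N^2K^{-1/3}L^{23})$. A direct level stores $O(K)$ vectors. At a coupled level $\mu>L^6N^{-1/3}$, which implies $\mu\le13\cdot2^{-\ell}$. There are at most $2^\ell$ groups, each using $O(K\mu)$ auxiliary vectors, so the total is again $O(K)$. Each example enters $O(K)$ contractions, and the initial trace costs $O(N)$ per example.

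The recovery argument used the data only through (2). This proves the last assertion of the theorem. ∎

That assertion also applies to the soft committee machine, the supervised model of Saad and Solla (1995).

**Corollary.** *Let $x\sim\mathcal N(0,I)$ and $y=\sum_{j\le M}\psi(a_j\cdot x)$, with orthonormal $a_j$ and known $M$. Let $\psi$ be a fixed odd Lipschitz function with $\psi_3:=\mathrm E[\psi(x_1)(x_1^3-3x_1)]\ne0$. Then $\min(K,M)$ teacher vectors are recovered as in Theorem 1 from $O(MN^2K^{-1/3}L^{26})$ examples, with constants depending on $\psi$.*

*Proof.* Use the tensors $yH$. The expansion in Lemma 1 shows that their mean is $\psi_3\sum_{j\le M}a_j^{\otimes3}$. With Gaussian moments, the same argument gives $\|\langle H,F\rangle\|_{2p}\le Cp^3|F|$, and (3) gives $\|y\|_{2p}\le Cp\sqrt M$. Hölder's inequality yields (2) with $\sigma=O(\sqrt M)$. ∎

## 7 Stochastic Trapping of Deflationary Learning

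For comparison, consider the normalised one-unit rule
$$w_{t+1}=\frac{w_t+\eta_t\,\phi(w_t\cdot x_t)\,x_t}{|w_t+\eta_t\,\phi(w_t\cdot x_t)\,x_t|}.\tag{14}$$
Here $\phi$ is a fixed, non-zero, twice continuously differentiable function, and $\phi''$ grows at most polynomially. The time-scale below was predicted by Rattray (2002), and Ben Arous et al. (2021) prove bounds of this kind for one hidden direction. We give a proof that covers any number of sources. Constants in this section may depend on $\phi$.

**Theorem 2.** *Assume (1) and that $A$ is orthogonal. Let $w_0$ be uniform on the unit sphere. Let $\eta_t$ be any function of the history before $x_t$, with $|\eta_t|\le N^{-2/3}$. With probability $1-O(N^{-3})$,*
$$\max_i|a_i\cdot w_t|\le C\sqrt{L/N}\qquad\text{for all }t\le cN^2/L.$$

*Proof.* Put $R_i=a_i\cdot w$, $r_i=\sqrt NR_i$ and $\Lambda^2=C_1L$, where $C_1$ is a large constant. Consider one step from a state with $\max_j|r_j|\le\Lambda$. Fix $i$, and write
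$$y=w\cdot x,\qquad\xi=s_i-yR_i,\qquad\delta=\eta\phi(y).$$

By (3), $\|y\|_p\le Bp^{3/2}$. Taylor expansion in $R_js_j$ gives $\mathrm E[s_j\phi(y)]=R_j\mathrm E\phi'(y)+O(R_j^2)$. Multiplying by $R_j$ and summing gives $\mathrm E[y\phi(y)]=\mathrm E\phi'(y)+O(\Lambda/\sqrt N)$. Hence
$$\mathrm E[\xi\phi(y)]=O(\Lambda^2/N).\tag{15}$$
The central limit theorem also gives $\mathrm E\phi(y)^2\ge c$.

Let $\mathcal G$ be the event that $|y|\le L^2$, $\max_j|s_j|\le L^2$ and $|x|^2-y^2\ge N/2$. By (1) and (3), its complement has probability smaller than any power of $1/N$. With $\tilde\delta=\delta/(1+\delta y)$, the new overlap satisfies
$$r_i'^{\,2}=\frac{(r_i+\sqrt N\tilde\delta\xi)^2}{1+\tilde\delta^2(|x|^2-y^2)}.$$
On $\mathcal G$ we have $|\delta|\le N^{-2/3}L^{O(1)}$. The numerator is then at least $r_i^2-1$, and the reciprocal of the denominator is at most $1-N\tilde\delta^2/4$. It follows that
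$$r_i'^{\,2}-r_i^2\le\Delta:=2r_i\sqrt N\,\delta\xi+N\delta^2\big(2\xi^2+1-r_i^2/5\big),$$
and $|\Delta|=o(1)$ on $\mathcal G$.

We have $\mathrm E\Delta^2\le CN\eta^2(1+r_i^2)$. The polynomial $1+z+z^2$ is positive everywhere and bounds $e^z$ for $|z|\le1$. Using (15), we obtain for a sufficiently small constant $a>0$
$$\mathrm E\big[e^{a\Delta}1_{\mathcal G}\big]\le1+C|\eta|\Lambda^3/\sqrt N+N\eta^2(C-cr_i^2).$$
If $r_i^2\ge\Lambda^2/4$, maximising over $\eta$ bounds this by $1+C\Lambda^4/N^2$. In all cases, therefore, $V_i=e^{ar_i^2}$ satisfies
$$\mathrm E[V_i'1_{\mathcal G}]\le(1+C\Lambda^4/N^2)V_i+2e^{a\Lambda^2/4}.$$

With probability $1-O(N^{-3})$, all $r_i^2$ start below $\Lambda^2/4$. Freeze the process when some $|r_j|$ exceeds $\Lambda$, and set all $V_i$ to zero if $\mathcal G$ fails first. For $t\le cN^2/\Lambda^2$, iteration gives $\mathrm EV_i\le(2t+1)e^{a\Lambda^2/2}$. By Markov's inequality, the process has frozen by then with probability at most $3N^3e^{-a\Lambda^2/2}$. This is below $N^{-3}$ when $C_1$ is large. ∎

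Now consider deflation in which each stage runs (14) from a random start on the next part of the stream. Suppose, in its favour, that every source found is removed exactly. Each of the first $N/2$ stages is then an instance of Theorem 2 in dimension at least $N/2$. With high probability, extracting $K\le M$ sources takes at least $cKN^2/L$ examples. Running up to $N$ uncoupled copies of (14) on the same data still takes $cN^2/L$ examples to find the first source, by a union bound.

## 8 Equivariant ICA

When $K=N$ there is room to store a covariance matrix. The rule can then be made equivariant in the sense of Cardoso and Laheld (1996), so that its performance does not depend on the mixing matrix.

Each symbol $\hat\Sigma$ below denotes the average of $xx^{\mathrm T}$ over its own fresh batch. Replace $\hat H(u,v)$ by $\hat\Sigma_1^{-1}$ times the batch average of
$$(u\cdot x)(v\cdot x)\,x-(u^{\mathrm T}\hat\Sigma_2v)\,x-(u\cdot x)\,\hat\Sigma_2v-(v\cdot x)\,\hat\Sigma_2u.\tag{16}$$
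Draw probes and kicks from $\mathcal N(0,\hat\Sigma^{-1})$. Measure squared lengths by $u^{\mathrm T}\hat\Sigma u$. In the initial trace, use the columns of $\hat\Sigma^{-1/2}$ in place of the $e_j$.

**Theorem 3.** *Assume (1), and let $A$ be any invertible matrix. In exact arithmetic, the modified rule with $K=N$ uses $O(N^{5/3}L^{26})$ examples, $O(N^2)$ stored numbers, and on average $O(N^2)$ operations per example. With probability at least $1-1/N$ it outputs $M$ vectors. For each $j\le M$, one output $w$ has $A^{\mathrm T}w/|A^{\mathrm T}w|$ within $N^{-1/3}$ of $\pm e_j$.*

*Proof.* Represent each stored vector $u$ by $A^{\mathrm T}u$, and write $\hat\Sigma=A(I+E)A^{\mathrm T}$. The matrix $A$ cancels from the law of every update, so we may take $A=I$. Now $\tau=N^{-5/6}L^{-6}$.

Let $\bar s$ denote a batch mean of $s$. After enlarging $\sigma$ by a constant, the proof of (5) also gives $|\bar s_i|\le\tau$ and $|\langle E,F\rangle|\le\tau|F|$ for any matrix $F$ independent of $E$. Each bound fails with probability at most $N^{-7}$.

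Truncate the examples at $\max_i|s_i|\le L^2$, which changes probabilities and means by less than any power of $1/N$. The matrices $ss^{\mathrm T}$ then have norm and variance at most $NL^4$. The matrix Bernstein inequality (Tropp, 2012) gives, with failure probability $O(N^{-7})$,
$$\|E\|_{\rm op}\le C\sqrt{NL^5/n}\le N^{-1/3}L^{-6}.$$
We use fewer than $N^5$ such bounds in all, and we check each modification in turn.

**Centring.** The averaged tensor in (16) differs from $\hat H$ by three terms of the form $\bar s\otimes E_2$. If $F_i$ are the slices of a tensor $F$, then
$$|\langle\bar s\otimes E_2,F\rangle|\le\tau^2\sum_i|F_i|\le\tau^2\sqrt N|F|\le\tau|F|.$$
So (5) holds with $4\tau$ in place of $\tau$.

**Multiplication by the inverse.** Let $h$ be a vector independent of $E_1$. Since $(I+E_1)^{-1}=I-E_1+O(\|E_1\|_{\rm op}^2)$, multiplication by this matrix changes each coordinate of $h$ by at most $N^{-2/3}|h|$. It changes the whole vector by at most $2N^{-1/3}L^{-6}|h|$.

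The norm bounds (12) therefore persist. Since $q=N^{1/6}$, the additional errors in $X_{ii}$ and $Y_{ii}$ are at most
$$CN^{-2/3}q\sqrt\mu\,(|u_i|+q\gamma|u|)\le CN^{-1/2}\sqrt\mu\,|u_i|+C\sqrt L\,N^{-1/3}\frac{|u|}{\sqrt N}.$$
The last multiplication in either kind of product acts on a vector of length $O(|u|)$, so it adds $O(N^{-2/3}|u|)$ to each coordinate. All these errors fit within (7), and Lemma 2 remains true.

**Probes and kicks.** The entries of $(I+E)^{-1}-I$ are at most $N^{-2/3}\le\gamma$, so (6) holds with a larger constant. A kick can be written as $(I+E)^{-1/2}\zeta$, with $\zeta$ standard Gaussian and independent of the past. Each of its coordinates has conditional variance at least $\frac12$. With probability at least $1-N^{-7}$, each differs from $\zeta_i$ by at most $N^{-1/3}$. Hence the bound on indecisive kicks and the implication (13) are unchanged.

**Beginning and end.** The initial vector has coordinates $\kappa_i+O(N^{-1/6})$, which suffices for Lemma 4. Lengths are measured correctly up to a factor $1+o(1)$. The final multiplication adds $O(N^{-1/3}L^{-6})$ to the error of each output.

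Sections 5 and 6 now apply as written. The matrix operations cost $O(N^3)$ per batch, which is $O(N^2)$ per example because $n\ge N$. ∎

## 9 Conclusion

For skewed sources, parallel extraction can change the exponent of the learning time. Under assumption (1), and ignoring logarithms, Hebbian deflation needs $N^3$ examples to separate $N$ skewed sources, and uncoupled Hebbian units need $N^2$ to find the first. Coupled units separate all of them in $N^{5/3}$ examples, with storage proportional to the size of the de-mixing matrix.

The result is asymptotic. The power of the logarithm has not been optimised, and the bounds do not establish an advantage at practical values of $N$. Theorem 2 concerns the rule (14), and not every possible deflationary method. For a single third-order spike, the conjectured limit of polynomial-time methods is $N^{3/2}$ examples (see Dudeja and Hsu, 2024). Whether an efficient one-pass rule with $O(N^2)$ storage can separate $N$ equally skewed sources at that rate remains open.
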